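\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathbb{E}_{\mathcal{B}}}
\newcommand{\VB}{\mathrm{Var}_{\mathcal{B}}}

\begin{document}

\title{The Rate-Distortion-Perception Trade-off without\\Encoder Randomness: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A lossy compressor has near-perfect realism if the distribution of its output block approaches that of the source in total variation distance (TVD). Under this constraint, Hamdi, Wagner and G\"und\"uz determined the trade-off between compression rate, common randomness, decoder private randomness and distortion, and showed that the encoder needs no private randomness at rates below the source entropy. Their proof builds a randomized code and then modifies both terminals, with four applications of soft covering. We give a short, self-contained proof in which the encoder is deterministic from the start. It sends a prefix of the source, uses that prefix to choose a list of codewords, and sends the index of the first codeword passing a fixed threshold test. The analysis consists of a geometric series and a single variance bound. The same code yields the companion theorems for sources with infinite entropy, without their quantizability assumption, and for per-symbol realism.
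\end{abstract}

\section{Introduction}\label{sec:intro}

Rate-distortion theory asks how many bits are needed to describe a source $X^n=(X_1,\dots,X_n)$ so that a reconstruction $Y^n$ has small expected distortion $d(X^n,Y^n)$. A reconstruction that is optimal in this sense need not resemble a sample of the source. One remedy is to constrain its distribution, as in distribution-preserving quantization \cite{LiKlejsaKleijn} and in the rate-distortion-perception (RDP) trade-off of Blau and Michaeli \cite{BlauMichaeli}; see \cite{ChenKhisti} for an overview. For a memoryless source with distribution $p_X$, the \textit{near-perfect realism} constraint is
\begin{equation}\label{eq:realism}
\|P_{Y^n}-p_X^{\otimes n}\|_{TV}\underset{n\to\infty}{\longrightarrow}0.
\end{equation}

Under such a constraint, randomness is a resource. Saldi, Linder and Y\"uksel \cite{Saldi} and Wagner \cite{Wagner} characterized the effect of limited common randomness, and Chen \textit{et al.} \cite{ChenEtAl} studied constraints on individual symbols. Hamdi, Wagner and G\"und\"uz \cite[Theorem~6]{HWG} then found the region for finite alphabets when the decoder's private randomness is also rate-limited. They proved that, for compression rates $R<H(X)$, it does not shrink when the encoder is denied private randomness.

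Their achievability proof is the only one we know of. It relies on the likelihood encoder and on soft covering, which remain the standard tools for this problem \cite{HamdiGunduz}, and it has three stages. First, a code with a randomized encoder and decoder is taken from \cite{Wagner}, where soft covering is used once for the source and once for the output. Second, the encoder is derandomized by a soft covering lemma for general sources and channels \cite[Corollary~VII.3]{Cuff}. Third, the decoder's randomness is reduced by local channel synthesis \cite[Corollary~VII.6]{Cuff}.

We prove the same theorem with one construction and none of these lemmas. The encoder performs rejection sampling on a list of codewords. The acceptance thresholds are stored in the codebook, so the encoder is deterministic. On average over codebooks, the joint distribution of source and output is nearly correct, and the only difficulty is to show that the output distribution is close to its average. For this, we spend the surplus rate on sending a prefix of the source, and we draw an independent list for each value of the prefix and of the common randomness. The output distribution is then a sum of many independent terms, even when there is no common randomness, and we bound its variance directly. Only the compression rate needs any slack, so the cases of no common randomness and of no decoder randomness require no separate argument.

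The ingredients have a history. Rejection sampling is a standard method of channel simulation \cite{Harsha}, and our computation of the mean is the usual one, as in \cite[Lemma~1]{Cao}. Channel simulation with unlimited common randomness was applied to the RDP trade-off in \cite{TheisWagner}. Reducing shared randomness by drawing independent codes goes back to Ahlswede \cite{Ahlswede} and Newman \cite{Newman}. Truncated second moments are also how soft covering lemmas are proved \cite{Hayashi,Cuff}, and we sample the decoder's choices in advance, as Cuff does. Vellambi, Kliewer and Bloch \cite{Vellambi} and Chen \textit{et al.} \cite{ChenEtAl} obtain deterministic encoders by giving up a small fraction of the source symbols to make a seed. Our prefix differs from such a seed in that it may be a large fraction of the block and is reconstructed as well as the rest. Our contribution is this way of indexing the lists, together with the observation that one variance bound then suffices. The converses are those of \cite{HWG,Saldi,Wagner}, shortened and included for completeness.

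Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:oneshot} describes and analyzes the code. The theorems are stated in Section~\ref{sec:results}, and the achievability part of the main one is deduced in Section~\ref{sec:achievability}. Its converse is in Appendix~\ref{app:converse}. The other two appendices treat the companion theorems and are not needed for the main one.

\section{Problem formulation}\label{sec:formulation}

\subsection{Notation}

Logarithms are in base $2$. We write $[b]=\{1,\dots,\lfloor b\rfloor\}$ and $b^+=\max(b,0)$. The closure of a set $\mathcal{A}$ is $\overline{\mathcal{A}}$, and $X-V-Y$ denotes a Markov chain. Marginal and conditional probabilities under a distribution $p$ are identified by their arguments, as in $p(v|x)$. Letters of probability zero are discarded. The TVD is $\|p-q\|_{TV}=\sup_A|p(A)-q(A)|$, which on a finite set equals $\sum_y(p(y)-q(y))^+$.

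\subsection{Definitions}

We use the model of \cite{HWG}. The source is $X^n\sim p_X^{\otimes n}$ on $\mathcal{X}^n$. The distortion measure is a measurable map $d:\mathcal{X}^2\to[0,\infty)$, and $d(x^n,y^n)=\frac1n\sum_t d(x_t,y_t)$.

\begin{definition}\label{def:code}
A code has common randomness $J$, encoder private randomness $L_e$ and decoder private randomness $L_d$. These take values in Polish spaces, and $X^n,J,L_e,L_d$ are mutually independent. Deterministic maps produce the message and the reconstruction:
\[
M=F(X^n,J,L_e),\qquad Y^n=G(M,J,L_d).
\]
The code is an $(n,R,R_c,R_d)$ \textit{variable-length code} if $H(M)\le nR$, $H(J)\le nR_c$ and $H(L_d)\le nR_d$, where $R_c$ and $R_d$ may be infinite. It is an $(n,R,R_c,R_d)$ \textit{fixed-length code} if $M\in[2^{nR}]$ and $J$, $L_d$ are uniform on $[2^{nR_c}]$, $[2^{nR_d}]$; the value $R_d=\infty$ means that $L_d$ is unrestricted. The encoder is \textit{deterministic} if $L_e$ is constant. It may still use $J$.
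\end{definition}

\begin{definition}\label{def:achievable}
A tuple $(R,R_c,R_d,\Delta)$ is \textit{achievable} with a given class of codes if some sequence of $(n,R,R_c,R_d)$ codes in that class satisfies \eqref{eq:realism} and $\limsup_n\E[d(X^n,Y^n)]\le\Delta$.
\end{definition}

\section{A one-shot bound for deterministic compressors}\label{sec:oneshot}

\subsection{Statement}

In this section, $p_{X,V,Y}$ is any distribution on finite alphabets with $X-V-Y$, and $S$ is a function of $X$. We write $s$ for its value at $x$. Later, $X,V,Y$ will be blocks and $S$ will be a prefix. Fix positive integers $N,K_c,K_d$ and a real $a\in[1,N]$. Let $J$ and $L_d$ be uniform on $[K_c]$ and $[K_d]$, and put
\[
\rho(x,v)=\frac{p(v|x)}{p(v|s)}.
\]

\begin{itemize}
\item \textit{Codebook.} For each pair $(j,s)$, independently, draw a list of $N$ independent entries. Entry $m$ consists of a codeword $V_m\sim p_{V|S=s}$, of outputs $Y_{m,1},\dots,Y_{m,K_d}$ drawn independently from $p_{Y|V=V_m}$, and of an independent threshold $U_m$ uniform on $[0,1]$.
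\item \textit{Encoder.} Given $(x,j)$, say that entry $m$ of list $(j,s)$ is \textit{accepted} if $U_m\le a\rho(x,V_m)/N$. Send $(s,m)$, where $m$ is the first accepted entry, or $m=1$ if there is none.
\item \textit{Decoder.} Given $(s,m)$, $J=j$ and $L_d=l$, output $Y_{m,l}$ from list $(j,s)$.
\end{itemize}

Each realization of the codebook $\mathcal{B}$ is a code with a deterministic encoder. Let $P$ be the joint distribution that it induces on the source, the selected codeword and the output. Thus $P$ is a function of $\mathcal{B}$. Define
\begin{equation}\label{eq:beta}
\beta(s,v,y)=\frac{p(s)}{K_c\,p(y)}\left(\frac{1}{NK_d}+\frac{p(y|v)}{N}+p(y|s)\right),
\end{equation}
and let $\mathcal{G}$ be the set of triples $(x,v,y)$ in the support of $p$ such that
\begin{equation}\label{eq:good}
N/a^2\le\rho(x,v)\le N/a\qquad\text{and}\qquad\beta(s,v,y)\le a^{-6}.
\end{equation}

\begin{proposition}\label{prop:oneshot}
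With $\varepsilon=1-p(\mathcal{G})+1/a$, we have
\[
\|\EB P-p\|_{TV}\le\varepsilon\qquad\text{and}\qquad\EB\|P_Y-p_Y\|_{TV}\le2\varepsilon.
\]
\end{proposition}

\subsection{Proof}

\noindent\underline{The mean.}
Fix $(x,v,y)\in\mathcal{G}$, $j$ and $l$. Over the draw of the codebook, an entry is accepted with probability at most $\sum_{v'}p(v'|s)\,a\rho(x,v')/N=a/N$. Since $a\rho(x,v)/N\le1$, the probability that entry $m$ is accepted and has $(V_m,Y_{m,l})=(v,y)$ is exactly $(a/N)\,p(v|x)p(y|v)$. Hence
\[
\EB P(x,v,y)\ \ge\ p(x,v,y)\sum_{m=1}^{N}\Big(1-\frac aN\Big)^{m-1}\frac aN\ \ge\ (1-e^{-a})\,p(x,v,y).
\]
So the measure $\mu=(1-1/a)\,p\,\mathbf{1}_{\mathcal{G}}$ lies below both $\EB P$ and $p$. Its mass is at least $1-\varepsilon$, which proves the first bound.

\medskip
\noindent\underline{The variance.}
Fix $y$ and let $Q(y)=P\big((X,V,Y)\in\mathcal{G},\,Y=y\big)$. Let $Q_{j,s}(y)$ be the probability of the same event given $(J,S)=(j,s)$. It depends only on list $(j,s)$, so
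\begin{equation}\label{eq:sum}
Q(y)=\sum_{j,s}\frac{p(s)}{K_c}\,Q_{j,s}(y)
\end{equation}
is a sum of independent random variables.

Consider list $(j,s)$. Let $\mathcal{V}_{s,y}=\{v:\beta(s,v,y)\le a^{-6}\}$, and let $Z$ count the pairs $(m,l)$ with $V_m\in\mathcal{V}_{s,y}$ and $Y_{m,l}=y$. The event defining $Q_{j,s}(y)$ requires that, for one of these pairs, $L_d=l$ and $\rho(X,V_m)\ge N/a^2$. As $\sum_xp(x|s)\rho(x,V_m)=1$, Markov's inequality shows that the last condition has probability at most $a^2/N$. Therefore, for every codebook,
\begin{equation}\label{eq:count}
Q_{j,s}(y)\le\frac{a^2Z}{NK_d}.
\end{equation}

Given that a pair $(m,l)$ is counted and that $V_m=v$, the expectation of $Z$ is at most $1+K_d\,p(y|v)+NK_d\,p(y|s)$. The three terms come from the pair itself, from the rest of its entry, and from the other entries; the last uses $\sum_{v'}p(v'|s)p(y|v')=p(y|s)$. By the definition of $\mathcal{V}_{s,y}$, it follows that
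\begin{align}
\EB Z^2&\le NK_d\sum_{v\in\mathcal{V}_{s,y}}p(v|s)\,p(y|v)\big(1+K_d\,p(y|v)+NK_d\,p(y|s)\big)\nonumber\\
&\le(NK_d)^2\,p(y|s)\,\frac{K_c\,p(y)}{a^6\,p(s)}.\label{eq:second}
\end{align}
Combining \eqref{eq:sum}, \eqref{eq:count} and \eqref{eq:second} gives
\begin{equation}\label{eq:variance}
\VB\,Q(y)\le\sum_{j,s}\frac{p(s)^2}{K_c^2}\,\EB\big[Q_{j,s}(y)^2\big]\le\frac{p(y)}{a^2}\sum_sp(s)\,p(y|s)=\frac{p(y)^2}{a^2}.
\end{equation}

\medskip
\noindent\underline{Conclusion.}
We have $P_Y(y)\ge Q(y)$ and $\EB Q(y)\ge\mu_Y(y)$, so
\[
\big(p(y)-P_Y(y)\big)^+\le\big(p(y)-\mu_Y(y)\big)+\big|Q(y)-\EB Q(y)\big|.
\]
By \eqref{eq:variance}, the last term has expectation at most $p(y)/a$. Summing over $y$ yields $\EB\|P_Y-p_Y\|_{TV}\le\varepsilon+1/a\le2\varepsilon$. \hfill$\blacksquare$

\section{The trade-off under near-perfect realism}\label{sec:results}

\subsection{Finite source alphabets}

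The main theorem is the following.

\begin{theorem}[{\cite[Theorem~6]{HWG}}]\label{thm:main}
Let $\mathcal{X}$ be finite. Let $\mathcal{S}_D$ be the set of $(R,R_c,R_d,\Delta)\in[0,H(X))\times[0,\infty]^3$ for which some $p_{X,V,Y}$, with $X\sim p_X$, $Y\sim p_X$, $X-V-Y$ and $|\mathcal{V}|\le|\mathcal{X}|^2+1$, satisfies
\begin{equation}\label{eq:region}
R\ge I(X;V),\qquad R+R_c\ge I(Y;V),\qquad R_d\ge H(Y|V),\qquad\Delta\ge\E_p[d(X,Y)].
\end{equation}
Among tuples with $R<H(X)$, let $\mathcal{A}^{(u)}$ contain those achievable with variable-length codes, and let $\mathcal{A}^{(f)}$ contain those with finite coordinates that are achievable with fixed-length codes. Define $\mathcal{A}^{(u,*)}$ and $\mathcal{A}^{(f,*)}$ likewise, with deterministic encoders. Then:
\begin{enumerate}
\item with closures taken in $[0,\infty]^4$,
\[
\overline{\mathcal{A}^{(f)}}=\overline{\mathcal{A}^{(u)}}=\overline{\mathcal{A}^{(f,*)}}=\overline{\mathcal{A}^{(u,*)}}=\overline{\mathcal{S}_D};
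\]
\item these equalities remain true if all five sets are restricted to $R_c=0$ before closures are taken;
\item they remain true if all five sets are restricted to $R_d=0$ before closures are taken.
\end{enumerate}
\end{theorem}

Each of the four achievable sets lies between $\mathcal{A}^{(f,*)}$ and $\mathcal{A}^{(u)}$. Appendix~\ref{app:converse} shows that $\mathcal{A}^{(u)}\subseteq\mathcal{S}_D$. Section~\ref{sec:achievability} shows that, for tuples with finite coordinates,
\begin{equation}\label{eq:goal}
(R,R_c,R_d,\Delta)\in\mathcal{S}_D,\quad 0<2\gamma<H(X)-R\quad\Longrightarrow\quad(R+2\gamma,R_c,R_d,\Delta)\in\mathcal{A}^{(f,*)}.
\end{equation}
The right-hand sides in \eqref{eq:region} are finite, so a tuple of $\mathcal{S}_D$ stays in $\mathcal{S}_D$ when its infinite coordinates are replaced by any large enough finite ones. Neither this replacement nor \eqref{eq:goal} alters a zero value of $R_c$ or $R_d$. All three statements follow.

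\subsection{Sources with infinite entropy}

A source has infinite entropy if its finite-valued measurable functions have unbounded entropy. Following \cite{Wagner}, the pair $(d,p_X)$ is \textit{uniformly integrable} if $\sup\E[d(X,Y)\mathbf{1}_A]\to0$ as $\tau\to0$, where the supremum is over all jointly distributed $X\sim p_X$, $Y\sim p_X$ and events $A$ of probability at most $\tau$. The next statement is \cite[Theorem~10]{HWG} without the assumption, made there, that $(d,p_X)$ is quantizable. It is proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let $\mathcal{X}$ be Polish, let $p_X$ have infinite entropy, and let $(d,p_X)$ be uniformly integrable. Let $\mathcal{S}_G$ be the set of $(R,R_c,\Delta)\in[0,\infty)^3$ satisfying \eqref{eq:region}, with $R_d=\infty$, for some $X-V-Y$ with $X\sim p_X$, $Y\sim p_X$ and $V$ finite-valued. The set of $(R,R_c,\Delta)$ such that $(R,R_c,\infty,\Delta)$ is achievable with fixed-length codes has closure $\overline{\mathcal{S}_G}$, whether or not encoders must be deterministic. This remains true if all the sets are first restricted to $R_c=0$.
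\end{theorem}

\subsection{Per-symbol realism}

The last statement is proved in Appendix~\ref{app:persymbol}.

\begin{theorem}[{cf.\ \cite[Theorem~11]{HWG}}]\label{thm:persymbol}
Replace \eqref{eq:realism} by $\max_{t\in[n]}\|P_{Y_t}-p_X\|_{TV}\to0$ in Definition~\ref{def:achievable}, and delete the bound on $R+R_c$ from \eqref{eq:region}. Then Theorems~\ref{thm:main} and~\ref{thm:general} still hold.
\end{theorem}

\section{Achievability proof for Theorem~\ref{thm:main}}\label{sec:achievability}

\subsection{Choice of parameters}\label{sec:parameters}

Take a tuple and $\gamma$ as in \eqref{eq:goal}, and a distribution $p$ satisfying \eqref{eq:region}. Define $\theta$ by
\begin{equation}\label{eq:theta}
\theta H(X|V)=R+\gamma-I(X;V).
\end{equation}
The right-hand side is at least $\gamma$, and it is less than $H(X|V)$ because $R+\gamma<H(X)$. So $\theta\in(0,1)$. This is the only place where the construction needs the rate to be below the entropy. Put $r=(1-\theta)I(X;V)$, so that $\theta H(X)+r=R+\gamma$.

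Let $k=\lfloor\theta n\rfloor$ and $\delta=\gamma/13$. We apply Proposition~\ref{prop:oneshot} to $p^{\otimes n}$ with
\[
S=X^k,\qquad N=\lceil2^{n(r+3\delta)}\rceil,\qquad a=2^{2n\delta},\qquad K_c=\lfloor2^{nR_c}\rfloor,\qquad K_d=\lfloor2^{nR_d}\rfloor.
\]
We check the two conditions in \eqref{eq:good} by the weak law of large numbers. All limits are in probability under $p^{\otimes n}$.

First, $\rho=\prod_{t>k}p(V_t|X_t)/p(V_t)$, so $\frac1n\log(N/\rho)\to3\delta$. This lies strictly between $\frac1n\log a=2\delta$ and $\frac1n\log a^2=4\delta$.

Second, \eqref{eq:beta} expresses $\beta$ as a sum $\beta_1+\beta_2+\beta_3$, in which $\beta_3=p(S|Y^n)/K_c=\prod_{t\le k}p(X_t|Y_t)/K_c$. Since $\frac1n\log(N/p(S))\to R+\gamma+3\delta$, we get
\begin{align*}
-\tfrac1n\log\beta_1&\to\gamma+3\delta+\big(R+R_c-I(Y;V)\big)+\big(R_d-H(Y|V)\big),\\
-\tfrac1n\log\beta_2&\to\gamma+3\delta+\big(R+R_c-I(Y;V)\big),\\
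-\tfrac1n\log\beta_3&\to R_c+\theta H(X|Y).
\end{align*}
The first two limits are at least $\gamma$ by \eqref{eq:region}. So is the third, by \eqref{eq:theta} and the data processing inequality $H(X|Y)\ge H(X|V)$. Each limit therefore exceeds $\frac1n\log a^6=12\delta$. Hence $p^{\otimes n}(\mathcal{G})\to1$, and both bounds of Proposition~\ref{prop:oneshot} tend to zero.

\subsection{Selecting a code}\label{sec:selection}

The set $\mathcal{T}=\{s:p(s)\ge2^{-n(\theta H(X)+\delta)}\}$ has probability tending to $1$. When $S\notin\mathcal{T}$, let the encoder send a fixed element of $\mathcal{T}\times[N]$ instead of its message. For every codebook, this moves $P$ by at most $p(S\notin\mathcal{T})$ in TVD. For large $n$, the number of messages is now at most
\[
|\mathcal{T}|\,N\le2^{n(R+\gamma+4\delta)+1}\le2^{n(R+2\gamma)},
\]
so we have an $(n,R+2\gamma,R_c,R_d)$ fixed-length code with a deterministic encoder.

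Let $D_n=\E_P[d(X^n,Y^n)]$ and $\eta_n=\|P_{Y^n}-p_X^{\otimes n}\|_{TV}$. Since $d$ is bounded, the first bound of Proposition~\ref{prop:oneshot} gives $\EB D_n\le\Delta+o(1)$. The second gives $\EB\eta_n\le\varepsilon_n$ for some positive $\varepsilon_n\to0$. Some codebook therefore satisfies
\[
D_n+\eta_n/\sqrt{\varepsilon_n}\le\Delta+o(1).
\]
Both terms on the left are non-negative, so $\limsup_nD_n\le\Delta$ and $\eta_n\to0$. This proves \eqref{eq:goal}. \hfill$\blacksquare$

\section{Conclusion}

The region of Hamdi, Wagner and G\"und\"uz is achieved by rejection sampling with stored thresholds, provided that a prefix of the source takes part in choosing the list. The rate conditions can be read off from the three ways in which two stored outputs can coincide in \eqref{eq:second}. The diagonal term requires $R+R_c+R_d\ge H(Y)$. Outputs attached to the same codeword require $R+R_c\ge I(Y;V)$. Outputs attached to different codewords require only that the output leave exponentially many lists plausible, which the prefix ensures when $R<H(X)$. Proposition~\ref{prop:oneshot} holds at every blocklength, but we have not tried to optimize it.

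\begin{thebibliography}{10}

\bibitem{LiKlejsaKleijn}
M.~Li, J.~Klejsa, and W.~B. Kleijn, ``Distribution preserving quantization with dithering and transformation,'' \emph{IEEE Signal Processing Letters}, vol.~17, no.~12, 2010.

\bibitem{BlauMichaeli}
Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{International Conference on Machine Learning}, 2019.

\bibitem{ChenKhisti}
J.~Chen and A.~Khisti, ``An overview of rate-distortion-perception theory,'' 2026, arXiv:2609.15580.

\bibitem{Saldi}
N.~Saldi, T.~Linder, and S.~Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Transactions on Information Theory}, vol.~61, no.~9, 2015.

\bibitem{Wagner}
A.~B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' 2022, arXiv:2202.04147.

\bibitem{ChenEtAl}
J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the rate-distortion-perception function,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol.~3, no.~4, 2022.

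\bibitem{HWG}
Y.~Hamdi, A.~B. Wagner, and D.~G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' 2024, arXiv:2404.01111.

\bibitem{HamdiGunduz}
Y.~Hamdi and D.~G\"und\"uz, ``Lossy compression, realism, and coordination,'' 2026, arXiv:2608.12222.

\bibitem{Cuff}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~11, 2013.

\bibitem{Harsha}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Transactions on Information Theory}, vol.~56, no.~1, 2010.

\bibitem{Cao}
M.~X. Cao, N.~Ramakrishnan, M.~Berta, and M.~Tomamichel, ``Channel simulation: Finite blocklengths and broadcast channels,'' 2022, arXiv:2212.11666.

\bibitem{TheisWagner}
L.~Theis and A.~B. Wagner, ``A coding theorem for the rate-distortion-perception function,'' 2021, arXiv:2104.13662.

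\bibitem{Ahlswede}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol.~44, 1978.

\bibitem{Newman}
I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Information Processing Letters}, vol.~39, no.~2, 1991.

\bibitem{Hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Transactions on Information Theory}, vol.~52, no.~4, 2006.

\bibitem{Vellambi}
B.~N. Vellambi, J.~Kliewer, and M.~Bloch, ``Lossy compression with near-uniform encoder outputs,'' 2016, arXiv:1602.06902.

\bibitem{ElGamalKim}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\appendices

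\section{Converse of Theorem~\ref{thm:main}}\label{app:converse}

Take a sequence of variable-length codes achieving $(R,R_c,R_d,\Delta)\in\mathcal{A}^{(u)}$, and let $\eta_n$ be the TVD in \eqref{eq:realism}. Couple $Y^n$ with $\tilde Y^n\sim p_X^{\otimes n}$ so that they differ with probability $\eta_n$. By Fano's inequality,
\[
H(Y^n)\ge H(\tilde Y^n)-H(\tilde Y^n|Y^n)\ge nH(X)-1-n\eta_n\log|\mathcal{X}|.
\]
As in \cite{HWG}, let $T$ be uniform on $[n]$ and independent of everything else, and put $V=(M,J,T,Y^{T-1})$. The chain $X^n-(M,J)-Y^n$ gives $X_T-V-Y_T$ and
\[
H(X^n|M,J)\le\sum_tH(X_t|M,J)=\sum_tH(X_t|M,J,Y^{t-1})=nH(X_T|V).
\]
The chain rule gives $H(Y^n|M,J)=nH(Y_T|V)$. Since $J$ is independent of $X^n$, and $Y^n$ is a function of $(M,J,L_d)$,
\begin{equation}\label{eq:converse}
\begin{aligned}
nR&\ge I(X^n;M|J)=I(X^n;M,J)\ge nH(X)-nH(X_T|V),\\
n(R+R_c)&\ge I(Y^n;M,J)\ge nH(X)-nH(Y_T|V)-o(n),\\
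nR_d&\ge H(Y^n|M,J)=nH(Y_T|V).
\end{aligned}
\end{equation}
Moreover, $X_T\sim p_X$, $P_{Y_T}\to p_X$ and $\limsup_n\E[d(X_T,Y_T)]\le\Delta$.

We pass to the limit and bound $|\mathcal{V}|$ in one step. We use the Fenchel--Eggleston--Carath\'eodory theorem \cite[Appendix~A]{ElGamalKim}: every point in the convex hull of a compact connected subset of $\mathbb{R}^D$ is a convex combination of at most $D$ points of that subset. The set
\[
\mathcal{C}=\big\{\big(q\otimes q',H(q),H(q')\big):q,q'\text{ distributions on }\mathcal{X}\big\}
\]
is compact and connected, and it lies in an affine space of dimension $|\mathcal{X}|^2+1$. Conditioning on $V$ shows that the vector $\big(P_{X_T,Y_T},H(X_T|V),H(Y_T|V)\big)$ belongs to the convex hull of $\mathcal{C}$, which is compact. A subsequence of these vectors thus converges to a convex combination of at most $|\mathcal{X}|^2+1$ points of $\mathcal{C}$, say with weights $\lambda_v$ and pairs $(q_v,q'_v)$. Let $p(x,v,y)=\lambda_vq_v(x)q'_v(y)$. Then $X-V-Y$, and the limit vector is $\big(p_{X,Y},H_p(X|V),H_p(Y|V)\big)$. Both $X$ and $Y$ have distribution $p_X$, the distortion is at most $\Delta$, and \eqref{eq:converse} becomes the rate bounds in \eqref{eq:region}. Hence the tuple belongs to $\mathcal{S}_D$. \hfill$\blacksquare$

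\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Neither direction below changes $R_c$, so the statement for $R_c=0$ is included.

\subsection{Converse}

We follow \cite{Saldi,Wagner}. Take a sequence of fixed-length codes achieving $(R,R_c,\infty,\Delta)$. Pass $Y^n$ through the kernel of a maximal coupling to obtain $\tilde Y^n\sim p_X^{\otimes n}$, with $X^n-(M,J)-\tilde Y^n$ and $\Pr(\tilde Y^n\ne Y^n)\to0$. This adds at most $\frac1n\sum_t\E[d(X_t,\tilde Y_t)\mathbf{1}_{\tilde Y_t\ne Y_t}]$ to the distortion, which is $o(1)$ by uniform integrability. With $T$ as above, $V=(M,J,T)$ is finite-valued and $X_T-V-\tilde Y_T$. Since $X^n$ and $\tilde Y^n$ are both i.i.d.,
\[
nR\ge I(X^n;M,J)\ge nI(X_T;V),\qquad n(R+R_c)\ge I(\tilde Y^n;M,J)\ge nI(\tilde Y_T;V).
\]
Thus $(R,R_c,\Delta+o(1))\in\mathcal{S}_G$.

\subsection{Achievability}

\noindent\underline{The one-shot bound.}
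In Section~\ref{sec:oneshot}, let $X$ and $Y$ be Polish-valued, with $S$ and $V$ still finite-valued. Omit the stored outputs, and let the decoder sample from $p_{Y|V=V_m}$. With respect to $p_Y$, the distributions $p_{Y|V=v}$ and $p_{Y|S=s}$ have densities $g(y|v)=p(v|y)/p(v)$ and $g(y|s)=p(s|y)/p(s)$. We claim that Proposition~\ref{prop:oneshot} holds with
\[
\beta(s,v,y)=\frac{p(s)}{K_c}\left(\frac{g(y|v)}{N}+g(y|s)\right).
\]
The same geometric series gives $\EB P\ge\mu$ as measures. Let $Q$ and $Q_{j,s}$ now be densities with respect to $p_Y$, and put $Z=\sum_mg(y|V_m)\mathbf{1}_{V_m\in\mathcal{V}_{s,y}}$. Then \eqref{eq:count} and \eqref{eq:second} become $Q_{j,s}(y)\le a^2Z/N$ and
\[
\EB Z^2\le N\sum_{v\in\mathcal{V}_{s,y}}p(v|s)\,g(y|v)\big(g(y|v)+Ng(y|s)\big)\le N^2g(y|s)\frac{K_c}{a^6p(s)}.
\]
So $\VB\,Q(y)\le a^{-2}\sum_sp(s)g(y|s)=a^{-2}$ for almost every $y$. Integrating against $p_Y$, in place of summing over $y$, proves the claim.

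\medskip
\noindent\underline{Parameters.}
Take a point of $\mathcal{S}_G$, a corresponding $p$, and $\gamma>0$. Choose a finite-valued function $W$ of $X$ with $H(W)>R+\gamma$. Define $\theta$ by $\theta H(W|V)=R+\gamma-I(X;V)$. Since $H(W|V)\ge H(W)-I(X;V)$, we have $\theta\in(0,1)$. Put $r=I(X;V)-\theta I(W;V)\ge0$, so that $\theta H(W)+r=R+\gamma$. Use $S=W^k$, with $k,\delta,N,a,K_c$ as in Section~\ref{sec:parameters}.

As $V$ and $W$ are finite-valued, the logarithms of their conditional probabilities are integrable, and the law of large numbers applies. It gives $\frac1n\log\rho\to r$. The two terms of $\beta$ have exponents $\gamma+3\delta+R+R_c-I(Y;V)$ and $R_c+\theta H(W|Y)$, both at least $\gamma$. Hence $p^{\otimes n}(\mathcal{G})\to1$.

\medskip
\noindent\underline{Distortion.}
Section~\ref{sec:selection} now applies with $H(W)$ in place of $H(X)$, except that it used the boundedness of $d$ to obtain $\EB D_n\le\Delta+o(1)$. Let $c=1/\min_vp(v)$, the minimum being over single letters. Then $p_{Y|V=v}\le c\,p_X$ for every $v$, so $P_{X_t,Y_t}\le c\,p_X\otimes p_X$ for every codebook and every $t$. For any $b>0$, splitting $d=\min(d,b)+(d-b)^+$ gives
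\[
\EB D_n\le\Delta+b\,\|\EB P-p^{\otimes n}\|_{TV}+c\,\E_{p_X\otimes p_X}\big[(d-b)^+\big].
\]
Uniform integrability, applied with $X$, $Y$ and $A$ independent, shows that $d$ is integrable under $p_X\otimes p_X$. Letting $n\to\infty$ and then $b\to\infty$ gives the required bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:persymbol}}\label{app:persymbol}

\subsection{Converse}

In Appendix~\ref{app:converse}, only the bound on $R+R_c$ uses more than the convergence of $P_{Y_T}$ to $p_X$. In Appendix~\ref{app:general}, obtain each $\tilde Y_t\sim p_X$ from $Y_t$ by a separate maximal coupling. The Markov chain and the bounds on $R$ and on the distortion are unchanged.

\subsection{Achievability}

Use the same codes. The computation of the mean does not involve $\beta$, so it remains valid with $\mathcal{G}$ defined by the condition on $\rho$ alone. Thus $\|\EB P-p^{\otimes n}\|_{TV}\to0$ without any bound on $R+R_c$.

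Suppose that $\mathcal{X}$ is finite, and consider the code before the restriction to $\mathcal{T}$. For each $t$ and each letter $y$, the probability $P_{Y_t}(y)=\sum_sp(s)P(Y_t=y|S=s)$ is a sum of independent terms. Its variance is therefore at most $\sum_sp(s)^2\le\max_sp(s)$, which decays exponentially in $n$. Summing the standard deviations over $t$ and $y$ gives
\[
\EB\max_t\|P_{Y_t}-p_X\|_{TV}\le\|\EB P-p^{\otimes n}\|_{TV}+n|\mathcal{X}|\max_s\sqrt{p(s)}\longrightarrow0.
\]
For a source with infinite entropy, apply this argument to the finite-valued $V_t$, and use $\|P_{Y_t}-p_X\|_{TV}\le\|P_{V_t}-p_V\|_{TV}$. In both cases the distortion bound is unchanged, and we select a code as in Section~\ref{sec:selection}, with $\eta_n=\max_t\|P_{Y_t}-p_X\|_{TV}$. \hfill$\blacksquare$

\end{document}
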